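# Robust convex imaging from (4+ε)K designed intensity measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $K$ unknown reflectivities from intensity-only data by convex optimization, when the measurement vectors can be designed. We prove that for every $\varepsilon>0$ and all large $K$ there are at most $(4+\varepsilon)K$ intensity measurements from which a semidefinite program recovers every complex vector up to a global phase, with a noise amplification that depends on $\varepsilon$ but not on $K$. The factor 4 cannot be lowered by any method, even without noise. The same holds for positive semidefinite matrices of any fixed rank $r$, with $(4r+\varepsilon)K$ measurements in the complex case and $(2r+\varepsilon)K$ in the real case. The measurements sample functions on a Riemann surface whose sheets are joined along an expander graph. The stability constant is obtained by compactness and is not estimated explicitly.

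## 1. Introduction

Sensors that operate at high frequencies usually record the intensity of a wave but not its phase. The data are then quadratic in the unknown reflectivity vector $\boldsymbol\rho_0\in\mathbb C^K$. Chai, Moscoso and Papanicolaou [11] observed that they are linear in the matrix $X_0=\boldsymbol\rho_0\boldsymbol\rho_0^*$, and proposed to find this matrix by nuclear norm minimization. Their aim was to show that the convex problem succeeds as soon as the intractable rank minimization problem does. They also found numerically that recovery can be very sensitive to noise unless more illuminations are used, and left the theory of robustness open. This raises a basic question. How many measurements, beyond those needed for uniqueness, must be paid for a reconstruction that is both convex and robust?

The cost of uniqueness is well understood. Generic sets of $4K-4$ intensities determine every vector up to a global phase [3, 14], and $4K-O(\log K)$ are necessary [17]. For matrices of fixed rank $r$ the corresponding number is asymptotic to $4rK$ [17, 22]. These results provide neither an algorithm nor an error bound that is uniform in $K$.

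Results on convex recovery are of two kinds. The first uses random measurements. Following the analysis of PhaseLift in [9], Candès and Li [8] showed that $CK$ Gaussian intensities suffice to recover every vector, with a stability constant independent of $K$. Here $C$ is a sufficiently large, unspecified constant. Low rank matrices are treated in [19], and coded diffraction patterns, with $O(K\log K)$ intensities, in [18]. The second kind uses algebraic designs with few measurements. Chen *et al.* [12] showed that $5K-6$ linear measurements, including the trace, single out every rank one matrix among all positive semidefinite ones. Kech [21] achieved this with $5K-6$ intensities, and treated rank $r$ with about $(4r+1)K$ linear measurements. Carmeli *et al.* [10] used five orthonormal bases. The stability constants of these designs depend on $K$, and both [21] and [10] leave their estimation open.

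In this paper we show that convexity and robustness together cost an arbitrarily small fraction of extra measurements, provided that the measurement vectors can be chosen. For every $\varepsilon>0$ and all large $K$ we construct $N\le(4+\varepsilon)K$ vectors $\boldsymbol a_j\in\mathbb C^K$, with $\sum_j\boldsymbol a_j\boldsymbol a_j^*=I$, such that

$$
c(\varepsilon)\,\|X-\boldsymbol\rho\boldsymbol\rho^*\|_*\le\sum_{j=1}^N\big|\boldsymbol a_j^*X\boldsymbol a_j-|\boldsymbol a_j^*\boldsymbol\rho|^2\big|\le\|X-\boldsymbol\rho\boldsymbol\rho^*\|_*
\tag{1}
$$

for every vector $\boldsymbol\rho$ and every positive semidefinite $X$ of any rank. Here $\|\cdot\|_*$ is the nuclear norm, and $c(\varepsilon)>0$ does not depend on $K$. Thus any positive semidefinite matrix that nearly fits the data is close to the true one. Theorem 4.7 gives the result for every fixed rank, over both the real and the complex numbers.

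The construction combines ideas from several sources. Designs with few measurements often encode the signal as a polynomial [6, 10, 21], because products of polynomials span a space of only twice the dimension. Polynomials, however, can be exponentially small on large sets, which makes relative phases hard to detect. We use instead functions on a curve of high genus, as in the multiplication algorithms of Chudnovsky and Chudnovsky [13]. We build the curve from an expander graph and restrict the functions to a Kashin subspace [20]. Expanders were used differently in phase retrieval in [1]. Uniformity in $K$ comes from a limit seen from a random sheet, in the spirit of Benjamini and Schramm [5], and from the standard fact that a spectral gap makes such a limit ergodic. For rank one, convex recovery rests on a form of the classical convexity inequality for gradients [23].

The paper is organized as follows. In §2 we describe the measurement model. In §3 we give a condition under which the convex programs are robust. In §4 we construct measurements that satisfy it. In §5 we show that their number has the best possible leading factor. We end with a short discussion.

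## 2. Problem description

Let $\boldsymbol y_1,\dots,\boldsymbol y_K$ be the mesh points of an image window, with reflectivities $\rho_{01},\dots,\rho_{0K}$. Let $\widehat G$ be the Green's function at the probing frequency, and let $\widehat{\boldsymbol g}(\boldsymbol y)$ be the vector of its values between $\boldsymbol y$ and the transducers. If multiple scattering is neglected, an illumination $\widehat{\boldsymbol f}$ produces at a receiver $\boldsymbol x$ the intensity

$$
\Big|\sum_{k=1}^K\widehat G(\boldsymbol x,\boldsymbol y_k)\,\big(\widehat{\boldsymbol g}(\boldsymbol y_k)^T\widehat{\boldsymbol f}\big)\,\rho_{0k}\Big|^2=|\boldsymbol a^*\boldsymbol\rho_0|^2 ,
$$

where the measurement vector $\boldsymbol a$ depends on $\boldsymbol x$ and $\widehat{\boldsymbol f}$.

We assume throughout that the measurement vectors can be chosen freely. This is so if the $\widehat{\boldsymbol g}(\boldsymbol y_k)$ are linearly independent and $\widehat G(\boldsymbol x,\boldsymbol y_k)\ne0$, since every $\boldsymbol a$ then comes from some illumination. It is also so when the unknown is the field on $K$ receivers, in an arbitrary medium, and the received signals pass through a linear network before their intensities are recorded. The normalization $\sum_j\boldsymbol a_j\boldsymbol a_j^*=I$ then says that the network is lossless. We make no sparsity assumption.

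Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Over $\mathbb R$, Hermitian means real symmetric. Given $\boldsymbol a_1,\dots,\boldsymbol a_N\in\mathbb F^K$, we define on Hermitian matrices the linear map

$$
\mathcal L(X)=(\boldsymbol a_j^*X\boldsymbol a_j)_{j=1}^N .
$$

The data are $\boldsymbol b=\mathcal L(X_0)+\boldsymbol e$, where $\boldsymbol e$ is noise and $X_0\succeq0$, that is, $X_0$ is positive semidefinite. For a fixed scene $X_0=\boldsymbol\rho_0\boldsymbol\rho_0^*$. For an incoherent superposition of $r$ modes, $X_0$ has rank at most $r$.

## 3. Robust imaging by convex optimization

We consider two convex programs over Hermitian matrices. The first, from [8], is

$$
\min\|\mathcal L(X)-\boldsymbol b\|_{\ell_1}\quad\text{subject to }X\succeq0 .
\tag{2}
$$

The second is the nuclear norm program of [11], with the misfit measured in $\ell_1$:

$$
\min\|X\|_*\quad\text{subject to }\|\mathcal L(X)-\boldsymbol b\|_{\ell_1}\le\eta .
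\tag{3}
$$

Uniqueness of the rank one solution does not by itself make such programs exact, contrary to Theorem 3.4 of [11]. Indeed, the orthogonal projection of $\mathbb R^{3\times3}$ whose kernel is spanned by $\operatorname{diag}(-3,1,1)$ has restricted isometry constant $\delta_2<1$. Yet $\operatorname{diag}(0,\frac13,\frac13)$ has the same image as $\operatorname{diag}(1,0,0)$ and a smaller nuclear norm. The appropriate condition concerns the signs of the eigenvalues [12, 21]. We use the following quantitative form of it.

**Definition 3.1.** *The vectors $\boldsymbol a_1,\dots,\boldsymbol a_N\in\mathbb F^K$ are $(r,c)$-stable, where $c>0$, if $\sum_j\boldsymbol a_j\boldsymbol a_j^*=I$ and*

$$
\|\mathcal L(H)\|_{\ell_1}\ge c\,\|H\|_*
$$

*for every Hermitian matrix $H$ over $\mathbb F$ with at most $r$ negative eigenvalues.*

The normalization gives $|\operatorname{trace}H|\le\|\mathcal L(H)\|_{\ell_1}\le\|H\|_*$ for every Hermitian $H$. Hence $c\le1$, and $(1,c)$-stability implies (1). Let $\sigma_r(X_0)$ be the sum of the eigenvalues of $X_0$ other than the $r$ largest. The consequences of stability follow by a standard argument.

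**Theorem 3.2.** *Suppose that the measurement vectors are $(r,c)$-stable and that $X_0\succeq0$. Every solution of (2) satisfies*

$$
\|X-X_0\|_*\le\frac2c\big(\|\boldsymbol e\|_{\ell_1}+\sigma_r(X_0)\big).
$$

*If $\|\boldsymbol e\|_{\ell_1}\le\eta$, every solution of (3) satisfies $\|X-X_0\|_*\le\frac2c(2\eta+\sigma_r(X_0))$. Both bounds persist if constraints satisfied by $X_0$, such as entrywise non-negativity, are added.*

*Proof.* Let $X_r$ be the truncation of $X_0$ to its $r$ largest eigenvalues. For $Y\succeq0$, the matrix $Y-X_r$ has at most $r$ negative eigenvalues. Stability and the triangle inequality give

$$
c\,\|Y-X_0\|_*\le\|\mathcal L(Y-X_0)\|_{\ell_1}+2\sigma_r(X_0).
\tag{4}
$$

A solution of (2) has $\|\mathcal L(X-X_0)\|_{\ell_1}\le2\|\boldsymbol e\|_{\ell_1}$, which proves the first bound.

For a solution of (3), write $X=X_+-X_-$ for its positive and negative parts. We have $\|X\|_*\le\operatorname{trace}X_0$ and $\|\mathcal L(X-X_0)\|_{\ell_1}\le2\eta$. Therefore

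$$
2\operatorname{trace}X_-=\|X\|_*-\operatorname{trace}X\le\operatorname{trace}(X_0-X)\le2\eta .
$$

It follows that $\|\mathcal L(X_+-X_0)\|_{\ell_1}\le3\eta$. We apply (4) to $Y=X_+$ and add $\|X_-\|_*\le\eta$. □

## 4. Main result

We identify $\mathbb F^K$ with a space of analytic functions near a union of circles, and measure intensities close to the circles. For $r=1$ the idea is as follows. The intensity and its normal derivative give the density and the current of a field. Among all incoherent mixtures with the same density and current, the field itself has the least Dirichlet energy. We need a function space in which the excess energy is bounded below uniformly in $K$, while products of two functions are determined by little more than $2K$ samples.

Besides Riemann's inequality and the Riemann–Hurwitz formula, we use two known results.

**F1** (Expanders [15]). There is a constant $C_0$ such that, for all large $m$, there are permutations $\pi_1,\pi_2$ of $\{1,\dots,m\}$ with

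$$
\sum_v|\psi(v)|^2\le C_0\sum_{l=1}^2\sum_v|\psi(\pi_lv)-\psi(v)|^2
$$

for every $\psi$ of mean zero. Independent random permutations have this property with probability tending to one.

**F2** (Kashin [20]). For every $\alpha\in(0,1)$ there is $\kappa_\alpha>0$ such that every $\mathbb R^d$ has a subspace of codimension at most $\alpha d$ on which $\|x\|_{\ell_1}\ge\kappa_\alpha\sqrt d\,\|x\|_{\ell_2}$.

Fix $r\ge1$ and an integer $B\ge2$, which will be chosen at the end. Put

$$
m=\lceil K/(2B-3)\rceil ,
$$

and assume that $K>r$ is large enough for F1 to apply. *In this section, constants may depend on $r$ and $B$, but never on $K$ or $m$.*

We first construct the surface. Fix three distinct points $z_1,z_2,z_3$ with $0<|z_l|<1/2$. The closed unit disc with these points removed has a free fundamental group, based at 1. It is generated by three loops around the points, whose product is the unit circle. Take the $m$-sheeted branched covering of the disc with monodromy $\pi_1$ and $\pi_2$ along the first two loops, and with the third monodromy chosen to make that of the unit circle trivial. It is connected by F1. Its boundary $\Gamma$ consists of $m$ circles $\Gamma_1,\dots,\Gamma_m$.

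Doubling across $\Gamma$ gives a compact Riemann surface $\mathcal C$, with a holomorphic map $z$ of degree $m$ onto the sphere. It has an antiholomorphic involution $P\mapsto\bar P$ that fixes $\Gamma$ pointwise and covers $z\mapsto1/\bar z$. Branching occurs only over the six points $z_l$ and $1/\bar z_l$. By the Riemann–Hurwitz formula, the genus is at most $2m-2$.

Let $A_d$ be the space of meromorphic functions on $\mathcal C$ whose poles lie over $0$ and $\infty$ and have order at most $d$. Then $A_dA_{d'}\subset A_{d+d'}$, and Riemann's inequality gives

$$
\dim A_d\ge2md-(2m-2)+1\ge2m(d-1).
\tag{5}
$$

The involution $f^\sharp(P)=\overline{f(\bar P)}$ preserves $A_d$, and $f^\sharp=\bar f$ on $\Gamma$. Hence the elements of $A_d$ that are real on $\Gamma$ form a real space of the same dimension.

The covering is trivial over $1/2\le|z|\le2$. On the sheet containing $\Gamma_v$ we put $z=e^{\mathrm i\theta}$ and write $f$ as $f_v(\theta)=\sum_k\hat f_v(k)e^{\mathrm ik\theta}$. We set

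$$
\partial=\frac{d}{d\theta},\qquad\langle f\rangle=\frac1m\sum_v\int_0^{2\pi}f_v(\theta)\frac{d\theta}{2\pi},\qquad\|f\|_p=\langle|f|^p\rangle^{1/p}.
$$

The *$J$-grid* consists of the $mJ$ points $(v,2\pi j/J)$ of $\Gamma$. We write $\langle f\rangle_J$ for the average over it, and $\|f\|_{p,J}=\langle|f|^p\rangle_J^{1/p}$.

**Lemma 4.1.** *Let $f\in A_d$ and $p\in\{1,2\}$, and put $[f]_k=(\frac1m\sum_v|\hat f_v(k)|^p)^{1/p}$. Then the following hold.*

**R1** $[f]_k\le2^{d-|k|}\|f\|_p$.

**R2** $\|\partial^jf\|_p\le C_{d,j}\|f\|_p$ *and* $\frac1m\sum_v\sup_{|\operatorname{Im}\theta|\le1/2}|f_v(\theta)|^p\le C_d\|f\|_p^p$.

**R3** *If $J\ge2d+7$, then* $\|f\|_p\le2J\|f\|_{p,J}$.

*Proof.* Let $\Phi(w)=\frac1m\sum_{z(P)=w}|f(P)|^p$, with points counted with multiplicity. The function $|w|^{dp}\Phi(w)$ is continuous on the closed unit disc and subharmonic off finitely many points, so it is subharmonic. Applying this also to $f^\sharp$, we obtain

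$$
\int_0^{2\pi}\Phi(te^{\mathrm i\theta})\frac{d\theta}{2\pi}\le\max(t,1/t)^{dp}\,\|f\|_p^p\qquad(t>0).
\tag{6}
$$

Cauchy's formula on the circles $t=2$ and $t=1/2$ gives R1. Summing the Fourier series gives R2, since $e^{1/2}<2$.

The $k$th discrete Fourier coefficient of $f_v$ is $\sum_l\hat f_v(k+lJ)$, and its $p$-mean over $v$ is at most $\|f\|_{p,J}$. For $|k|\le d+3$ and $l\ne0$, the frequencies $k+lJ$ are distinct and have modulus at least $d+4$. Hence

$$
\|f\|_p\le\sum_k[f]_k\le J\|f\|_{p,J}+2\sum_{|k|\ge d+4}[f]_k\le J\|f\|_{p,J}+\tfrac12\|f\|_p ,
$$

which is R3. □

We now choose the signal space. Sample the real elements of $A_B$ on the $J_0$-grid, where $J_0=2B+7$. Keep those whose samples lie in the subspace given by F2 with $\alpha=1/J_0$. This imposes at most $m$ conditions, so by (5) a real space of dimension at least $m(2B-3)\ge K$ remains. On it, R3, F2 and R2 give

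$$
\|s\|_2\le C\|s\|_{2,J_0}\le C\|s\|_{1,J_0}\le C\|s\|_1 .
$$

Choose $K$ orthonormal functions in this space, and let $E$ be their complex span. Separating real and imaginary parts, we find a constant $\kappa>0$ such that

$$
\|s\|_1\ge\kappa\|s\|_2\qquad(s\in E).
\tag{7}
$$

The chosen basis identifies $\mathbb C^K$ isometrically with $E$, and $\mathbb R^K$ with the elements of $E$ that are real on $\Gamma$.

By a *monic operator* we mean $D=\partial^r+\sum_{j<r}d_j\partial^j$, with bounded measurable coefficients $d_j$ on $\Gamma$. The next lemma is the central step. It says that no monic operator, however large its coefficients, comes close to annihilating $r+1$ orthonormal elements of $E$.

**Lemma 4.2.** *There is a constant $\gamma>0$ such that*

$$
\sum_{q=0}^r\|Ds_q\|_2^2\ge\gamma
$$

*for every monic operator $D$ and all orthonormal $s_0,\dots,s_r\in E$.*

*Proof.* Let $W=\det(\partial^js_q)_{0\le j,q\le r}$ be the Wronskian. Row operations replace its last row by $(Ds_q)_q$. The inequalities of Hadamard and Hölder, together with R2, give

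$$
\big\langle|W|^{2/(r+1)}\big\rangle^{r+1}\le\Big(\sum_q\|Ds_q\|_2^2\Big)\prod_{j<r}\Big(\sum_q\|\partial^js_q\|_2^2\Big)\le C\sum_q\|Ds_q\|_2^2 .
$$

It therefore suffices to bound $\langle|W|^{2/(r+1)}\rangle$ from below. Suppose that this quantity tends to zero along a sequence, indexed by $\nu$, of surfaces, spaces $E$ and orthonormal tuples, with $r$ and $B$ fixed.

*Step 1: a common domain.* Let $\Omega$ be the plane with $0$ and the six points $z_l,1/\bar z_l$ removed. Let $U$ be its universal covering, with a base point over $1$. Neither depends on $\nu$. The unit circle lifts, from the base point, to a compact arc $\Lambda\subset U$ parametrized by $\theta\in[0,2\pi]$.

For each $v$, the projection $U\to\Omega$ lifts to a holomorphic map $\iota_v:U\to\mathcal C$ that sends $\Lambda$ onto $\Gamma_v$. For every $\zeta\in U$, the points $\iota_v(\zeta)$ run through the fiber over the projection of $\zeta$. Let $g_1,g_2$ be the deck transformations of $U$ associated with the first two loops. Uniqueness of lifts gives $\iota_v\circ g_l=\iota_{\pi_lv}$.

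Let $\mathcal O$ be the Polish space of holomorphic maps $F=(F_0,\dots,F_r):U\to\mathbb C^{r+1}$, with locally uniform convergence. Let $\mu_\nu$ be the law on $\mathcal O$ of $(s_0\circ\iota_v,\dots,s_r\circ\iota_v)$ when $v$ is chosen uniformly.

*Step 2: a limit law.* By (6) and the mean value inequality on small discs, for every compact $Q\subset U$,

$$
\int\sup_Q|F|^2\,d\mu_\nu\le C_Q ,
$$

with $C_Q$ independent of $\nu$. Chebyshev's inequality along an exhaustion of $U$, together with Montel's theorem, shows that the $\mu_\nu$ are tight. We pass to a subsequence that converges weakly to a probability measure $\mu$.

*Step 3: ergodicity.* Each $\mu_\nu$ is invariant under $F\mapsto F\circ g_l$, and hence so is $\mu$. By F1, the inequality

$$
\operatorname{Var}(\Psi)\le C_0\sum_{l=1}^2\mathbb E\,|\Psi(F\circ g_l)-\Psi(F)|^2
\tag{8}
$$

holds under each $\mu_\nu$. It passes to $\mu$ for bounded continuous $\Psi$. By density and the invariance of $\mu$, it then holds for all $\Psi\in L^2(\mu)$. Thus every bounded Borel function that is invariant under $g_1$ and $g_2$ is constant $\mu$-almost surely.

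*Step 4: linear independence.* Consider the space of linear relations

$$
\mathcal N(F)=\Big\{\lambda\in\mathbb C^{r+1}:\ \sum_q\lambda_qF_q\equiv0\text{ on }U\Big\}.
$$

By the identity theorem, it is the kernel of the Gram matrix $G(F)$ of the $F_q$ in $L^2(\Lambda)$. The orthogonal projection onto it equals $\lim_{k\to\infty}(I+kG(F))^{-1}$, so it is a Borel function of $F$. Clearly $\mathcal N(F\circ g_l)=\mathcal N(F)$. By Step 3, $\mathcal N(F)$ is almost surely equal to one fixed subspace.

Suppose that this subspace contains a unit vector $\lambda$, and put

$$
\Psi(F)=\int_\Lambda\Big|\sum_q\lambda_qF_q\Big|\frac{d\theta}{2\pi}.
$$

This function is continuous and vanishes $\mu$-almost surely. On the other hand, orthonormality and (7) give

$$
\int\Psi\,d\mu_\nu=\Big\|\sum_q\lambda_qs_q\Big\|_1\ge\kappa,\qquad\int\Psi^2\,d\mu_\nu\le1 .
$$

Uniform integrability yields $\int\Psi\,d\mu\ge\kappa$, which is impossible. So the $F_q$ are almost surely linearly independent.

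Linearly independent analytic functions have a Wronskian $W(F)$ that does not vanish identically on $\Lambda$. The function $\int_\Lambda|W(F)|^{2/(r+1)}d\theta/2\pi$ is therefore continuous, non-negative and almost surely positive. By weak convergence, its integral with respect to $\mu$ is at most $\liminf_\nu\langle|W|^{2/(r+1)}\rangle=0$. This contradiction proves the lemma. □

By contrast, $r$ functions can always be nearly annihilated, with coefficients bounded independently of $K$.

**Lemma 4.3.** *For every $\xi>0$ there is a constant $C_\xi$ with the following property. If $s_1,\dots,s_r\in A_B$ and $\|s_q\|_2\le1$, then some monic operator $D$ with $|d_j|\le C_\xi$ satisfies $\sum_q\|Ds_q\|_2^2\le\xi$.*

*Proof.* We first work on one circle, with a tolerance $\xi'>0$. Let $\mathcal F$ be the set of $r$-tuples of $2\pi$-periodic holomorphic functions on $|\operatorname{Im}\theta|<1/2$ that are bounded by one. It is compact in the $C^r$ norm on the real circle.

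Given $(f_q)\in\mathcal F$, choose linearly independent periodic analytic functions $p_1,\dots,p_r$ whose span contains the $f_q$. The quotient of Wronskians

$$
f\mapsto W(p_1,\dots,p_r,f)/W(p_1,\dots,p_r)
$$

is a differential operator with leading term $\partial^r$ that annihilates every $f_q$. Its coefficients are continuous off finitely many points of the circle. Replace the lower order coefficients by zero on short intervals around these points. This gives an operator $D$ with bounded coefficients and $\sum_q\int|Df_q|^2d\theta/2\pi<\xi'$. The same $D$ works in a neighborhood of the tuple, so finitely many operators suffice for all of $\mathcal F$.

On each $\Gamma_v$ we apply this to the tuple $(s_{q,v})_q$ divided by its supremum $n_v$ over the strip, and take $D=\partial^r$ if $n_v=0$. By R2,

$$
\sum_q\|Ds_q\|_2^2\le\frac{\xi'}m\sum_vn_v^2\le C\xi' .
$$

We take $\xi'=\xi/C$. □

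Let $H$ be a Hermitian matrix over $\mathbb F$, with eigenvalues $h_1\le\dots\le h_K$ and orthonormal eigenvectors $s_q\in\mathbb F^K\subset E$. We associate with it the following functions on $\Gamma$, which depend linearly on $H$:

$$
H^{(j,k)}=\sum_qh_q\,\partial^js_q\,\overline{\partial^ks_q}.
$$

**Lemma 4.4.** *If $H$ has at most $r$ negative eigenvalues, then*

$$
\|H\|_*\le C\Big(|\langle H^{(r,r)}\rangle|+\sum_{j+k<2r}\|H^{(j,k)}\|_1\Big).
$$

*Proof.* Put $h=\sum_{q>r}h_q$. The terms of this sum are non-negative, and $h_q\le h$ for $q\le r$. Hence $\operatorname{trace}H_+\le(r+1)h$. Since $\operatorname{trace}H=\langle H^{(0,0)}\rangle$,

$$
\|H\|_*=2\operatorname{trace}H_+-\operatorname{trace}H\le2(r+1)h+\|H^{(0,0)}\|_1 .
\tag{9}
$$

Apply Lemma 4.3 to $s_1,\dots,s_r$ with $\xi=\gamma/(8(r+1))$. By Lemma 4.2, the resulting operator satisfies $\|Ds_q\|_2^2\ge\gamma-\xi\ge\gamma/2$ for every $q>r$. Using (9), we obtain

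$$
\sum_qh_q\|Ds_q\|_2^2\ge\frac\gamma2h-\xi\|H\|_*\ge\xi\|H\|_*-2\xi\|H^{(0,0)}\|_1 .
$$

With $d_r=1$, the left side equals $\sum_{j,k\le r}\langle d_j\bar d_kH^{(j,k)}\rangle$. The term $j=k=r$ is $\langle H^{(r,r)}\rangle$. Every other term has $j+k<2r$ and is at most $C\|H^{(j,k)}\|_1$ in modulus. □

We next express this estimate through intensities. For $t=(v,\theta)\in\Gamma$ and $0\le u\le1/4$, we define an $\mathbb F$-valued linear functional $\ell_{t,u}$ on $\mathbb F^K$, and an integer $R$, by

$$
\begin{aligned}
\ell_{t,u}(s)&=s_v(\theta+\mathrm iu), & R&=2r, &&\text{if }\mathbb F=\mathbb C,\\
\ell_{t,u}(s)&=\operatorname{Re}s_v(\theta+\mathrm i\sqrt u), & R&=r, &&\text{if }\mathbb F=\mathbb R .
\end{aligned}
$$

The corresponding intensity of $H$ is

$$
\mathcal I(t,u)=\sum_qh_q|\ell_{t,u}(s_q)|^2=\sum_{n\ge0}S_n(t)u^n .
$$

In the complex case $|\ell_{t,u}(s)|^2=s_v(\theta+\mathrm iu)s_v^\sharp(\theta-\mathrm iu)$. In the real case $\ell_{t,u}(s)$ is the average of the two values $s_v(\theta\pm\mathrm i\sqrt u)$. In both cases $\mathcal I(t,\cdot)$ extends holomorphically to $|u|\le1/4$, where it is bounded by

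$$
M_v=\sum_q|h_q|\sup_{|\operatorname{Im}\theta|\le1/2}|s_{q,v}|^2,\qquad\text{and}\qquad\frac1m\sum_vM_v\le C\|H\|_*
\tag{10}
$$

by R2.

Let $\varphi=\prod_{l=1}^3(z-z_l)(z^{-1}-\bar z_l)\in A_3$. This function is positive on $\Gamma$ and vanishes over the six branch values. Put $B'=2B+6r$ and

$$
V=\{\varphi^{-2r}f|_\Gamma:\ f\in A_{B'},\ f\text{ real on }\Gamma\}.
$$

**Lemma 4.5.** *The functions $S_0,\dots,S_R$ belong to $V$. If $H$ has at most $r$ negative eigenvalues, then*

$$
\|H\|_*\le C\Big(|\langle S_R\rangle|+\sum_{n<R}\|S_n\|_1\Big).
$$

*Proof.* Near a ramification point over $z_0$ there is a coordinate $w$ with $z-z_0=w^e$, and then $(z-z_0)\,d/dz=(w/e)\,d/dw$. Since $\partial=\mathrm iz\,d/dz$, the operator $\varphi\partial$ maps $A_d$ into $A_{d+3}$. The identity

$$
\varphi^{j+1}\partial^{j+1}s=\varphi\partial(\varphi^j\partial^js)-j(\partial\varphi)\varphi^j\partial^js
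$$

shows by induction that $\varphi^j\partial^j$ maps $A_B$ into $A_{B+3j}$. Therefore $\varphi^{2r}H^{(j,k)}$ is the restriction of an element of $A_{B'}$ whenever $j+k\le2r$.

The coefficient of $y^n$ in $\sum_qh_q|s_{q,v}(\theta+\mathrm iy)|^2$ is the real function

$$
T_n=\frac{\mathrm i^n}{n!}\sum_{k=0}^n(-1)^k\binom nkH^{(n-k,k)} .
$$

Also $\partial H^{(j,k)}=H^{(j+1,k)}+H^{(j,k+1)}$. If we let $H^{(j,k)}$ correspond to the monomial $x_1^jx_2^k$, then $\partial^lT_n$ corresponds to a nonzero multiple of $(x_1+x_2)^l(x_1-x_2)^n$. Hence $H^{(j,k)}$ is a fixed linear combination of the $\partial^{j+k-n}T_n$ with $n\le j+k$. Integration by parts gives $\langle H^{(2r-k,k)}\rangle=(-1)^{r-k}\langle H^{(r,r)}\rangle$, so that

$$
\langle T_{2r}\rangle=\frac{4^r}{(2r)!}\langle H^{(r,r)}\rangle .
$$

In the complex case $S_n=T_n$. In the real case $T_n=0$ for odd $n$, and the identity $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}(w^2)$ gives

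$$
2S_n=T_{2n}+\frac{(-1)^n}{(2n)!}\partial^{2n}T_0 .
$$

In both cases, therefore, $S_n\in V$ for $n\le R$, and $\langle S_R\rangle$ is a fixed positive multiple of $\langle H^{(r,r)}\rangle$. Moreover, each $H^{(j,k)}$ with $j+k<2r$ is a fixed linear combination of $S_0,\dots,S_{R-1}$ and their derivatives. By R2 and the positivity of $\varphi$, we have $\|\partial^lg\|_1\le C_l\|g\|_1$ for $g\in V$. The estimate now follows from Lemma 4.4. □

Taking $R$ intensities near each grid point gives $S_0,\dots,S_{R-1}$ approximately. The one remaining number, $\langle S_R\rangle$, will come from the same intensities once the sampling points are slightly displaced. The next lemma supplies the displacements. From now on, $J$ is the smallest positive even integer with $2^{J/2-B'}\ge16J$. Thus $J\ge2B'+7$, and $J/B\to4$ as $B\to\infty$ with $r$ fixed.

**Lemma 4.6.** *We have $\|g\|_1\le C\|g\|_{1,J}$ for $g\in V$. There are real functions $\omega$ and $w$ on the $J$-grid, with $|\omega|$, $|w|$ and $1/|w|$ bounded by $C$, such that*

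$$
\langle\omega g\rangle_J=\langle g\rangle,\qquad\langle wg\rangle_J=0\qquad(g\in V).
$$

*Proof.* The first statement follows from R3. It implies $|\langle g\rangle|\le C\|g\|_{1,J}$ on $V$, so the Hahn–Banach theorem provides $\omega$.

Let $\chi$ equal $(-1)^j$ at the grid point $(v,2\pi j/J)$. Only frequencies congruent to $J/2$ modulo $J$ contribute to $\langle\chi f\rangle_J$. For real $f\in A_{B'}$, R1 and R3 give

$$
|\langle\chi f\rangle_J|\le\sum_{|k|\ge J/2}2^{B'-|k|}\|f\|_1\le8J\,2^{B'-J/2}\|f\|_{1,J}\le\tfrac12\|f\|_{1,J}.
$$

By the Hahn–Banach theorem there is a real $\chi'$, with $|\chi'|\le1/2$, such that $\langle\chi'f\rangle_J=\langle\chi f\rangle_J$ for all such $f$. We take $w=\varphi^{2r}(\chi-\chi')$. □

We can now prove the *main result* of the paper.

**Theorem 4.7.** *For every integer $r\ge1$ and every $\varepsilon>0$ there are $c=c(r,\varepsilon)>0$ and $K_0=K_0(r,\varepsilon)$ with the following property. For every $K\ge K_0$ there exist $(r,c)$-stable vectors $\boldsymbol a_1,\dots,\boldsymbol a_N\in\mathbb F^K$, where*

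$$
N\le(4r+\varepsilon)K\quad\text{if }\mathbb F=\mathbb C,\qquad N\le(2r+\varepsilon)K\quad\text{if }\mathbb F=\mathbb R .
$$

*With these measurements, (2) recovers every positive semidefinite matrix of rank at most $r$ from exact data, and the error bounds of Theorem 3.2 hold with constants independent of $K$.*

*Proof.* Let $C_1$ be a constant that bounds $|\omega/w|$. For each point $t$ of the $J$-grid we use the $R$ functionals $\ell_{t,u}$ with

$$
u=u_{t,l}=\delta\Big(l+C_1+\frac{\omega(t)}{w(t)}\Big),\qquad l=0,\dots,R-1 .
$$

These nodes lie in $[0,C\delta]$ and are spaced by $\delta$. We take $\delta\in(0,1)$ so small that they are at most $1/8$. Until $\delta$ is fixed below, constants do not depend on it. Put

$$
Y(H)=\frac1{mJ}\sum_t\sum_{l<R}|\mathcal I(t,u_{t,l})| .
$$

By (10), $Y(H)\le C\|H\|_*$. We prove the reverse inequality when $H$ has at most $r$ negative eigenvalues.

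Let $\sum_{n<R}P_n(t)u^n$ be the polynomial that interpolates $\mathcal I(t,\cdot)$ at the $R$ nodes. Lagrange's formula gives

$$
|P_n(t)|\le C\delta^{1-R}\sum_l|\mathcal I(t,u_{t,l})| .
\tag{11}
$$

At the nodes, $\mathcal I(t,u)$ differs from $\sum_{n\le R}S_n(t)u^n$ by at most $C\delta^{R+1}M_v$. By the same formula, this remainder contributes at most $C\delta^2M_v$ to each $P_n(t)$. The interpolant of $u^R$ is $u^R-\prod_l(u-u_{t,l})$. Its coefficients are $O(\delta)$, and that of $u^{R-1}$ is $\sum_lu_{t,l}$. Consequently

$$
|P_n(t)-S_n(t)|\le C\delta M_v\qquad(n<R)
\tag{12}
$$

and

$$
\Big|P_{R-1}(t)-S_{R-1}(t)-S_R(t)\sum_lu_{t,l}\Big|\le C\delta^2M_v .
\tag{13}
$$

We average (12) over the grid and use (10), (11) and Lemma 4.6. This gives

$$
\|S_n\|_1\le C\big(\delta^{1-R}Y(H)+\delta\|H\|_*\big)\qquad(n<R).
\tag{14}
$$

Next, $\sum_lu_{t,l}$ equals $\delta R\,\omega(t)/w(t)$ plus a number independent of $t$. Since $w$ annihilates $S_{R-1}$ and $S_R$,

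$$
\Big\langle w\Big(S_{R-1}+S_R\sum_lu_{t,l}\Big)\Big\rangle_J=\delta R\,\langle\omega S_R\rangle_J=\delta R\,\langle S_R\rangle .
$$

Therefore (10), (11) and (13) give

$$
|\langle S_R\rangle|\le C\big(\delta^{-R}Y(H)+\delta\|H\|_*\big).
\tag{15}
$$

Inserting (14) and (15) into Lemma 4.5, we obtain

$$
\|H\|_*\le C_2\big(\delta^{-R}Y(H)+\delta\|H\|_*\big).
$$

We now fix $\delta\le1/(2C_2)$, depending only on $r$ and $B$. Then

$$
C^{-1}\|H\|_*\le Y(H)\le C\|H\|_*
\tag{16}
$$

for every $H$ with at most $r$ negative eigenvalues.

It remains to normalize and count the measurements. Represent the $N=RJm$ functionals $(mJ)^{-1/2}\ell_{t,u_{t,l}}$ by vectors $\tilde{\boldsymbol a}_j\in\mathbb F^K$, so that $Y(H)=\sum_j|\tilde{\boldsymbol a}_j^*H\tilde{\boldsymbol a}_j|$. Let $\Sigma=\sum_j\tilde{\boldsymbol a}_j\tilde{\boldsymbol a}_j^*$. Applying (16) to positive rank one matrices gives $C^{-1}I\preceq\Sigma\preceq CI$. The vectors $\boldsymbol a_j=\Sigma^{-1/2}\tilde{\boldsymbol a}_j$ satisfy $\sum_j\boldsymbol a_j\boldsymbol a_j^*=I$. Congruence preserves the number of negative eigenvalues, so

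$$
\|\mathcal L(H)\|_{\ell_1}=Y(\Sigma^{-1/2}H\Sigma^{-1/2})\ge C^{-1}\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_*\ge C^{-2}\|H\|_* .
$$

Finally,

$$
\frac NK\le\frac{RJ}{2B-3}+\frac{RJ}K .
$$

The first term tends to $2R$ as $B\to\infty$. We choose $B=B(r,\varepsilon)$ to make it at most $2R+\varepsilon/2$. We then choose $K_0$ so large that the construction applies and the second term is at most $\varepsilon/2$. □

We record two consequences. The first concerns the reflectivity vector itself, and the second concerns shot noise.

**Corollary 4.8.** *Use the measurements of Theorem 4.7, and let $X$ solve (2).*

*(i) Let $X_0=\boldsymbol\rho_0\boldsymbol\rho_0^*\ne0$, and let $\boldsymbol\rho\boldsymbol\rho^*$ be the truncation of $X$ to its largest eigenvalue. Then*

$$
\min_{|\alpha|=1}\|\boldsymbol\rho-\alpha\boldsymbol\rho_0\|_{\ell_2}\le\frac{4\|\boldsymbol e\|_{\ell_1}}{c\,\|\boldsymbol\rho_0\|_{\ell_2}} .
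$$

*(ii) Let $X_0\succeq0$ have trace one and rank at most $r$. Let $\boldsymbol b$ be the empirical distribution of $n$ independent photons detected with probabilities $\mathcal L(X_0)$. Then*

$$
\mathbb E\|X-X_0\|_*^2\le\frac{4(4r+\varepsilon)}{c^2}\,\frac Kn .
$$

*Proof.* In (i), the truncation is a best rank one approximation of $X$, so $\|\boldsymbol\rho\boldsymbol\rho^*-X_0\|_*\le2\|X-X_0\|_*$. Choose the phase of $\boldsymbol\rho$ so that $\boldsymbol\rho^*\boldsymbol\rho_0\ge0$. Then

$$
\|\boldsymbol\rho\boldsymbol\rho^*-X_0\|_*=\|\boldsymbol\rho-\boldsymbol\rho_0\|_{\ell_2}\|\boldsymbol\rho+\boldsymbol\rho_0\|_{\ell_2}\ge\|\boldsymbol\rho-\boldsymbol\rho_0\|_{\ell_2}\|\boldsymbol\rho_0\|_{\ell_2}.
$$

In (ii), $\mathbb E\|\boldsymbol e\|_{\ell_1}^2\le N\,\mathbb E\|\boldsymbol e\|_{\ell_2}^2\le N/n$. Both claims now follow from Theorem 3.2. □

No quantum measurement on $n$ copies of a uniformly random pure state in $\mathbb C^K$ has mean fidelity above $(n+1)/(n+K)$ [7]. For $n\ge K$, the order $K/n$ in (ii) is therefore optimal in the complex case. A single lossless device with at most $(4+\varepsilon)K$ detectors attains it.

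## 5. Optimality of the number of measurements

The factors $4r$ and $2r$ in Theorem 4.7 cannot be reduced, even for general linear measurements and without noise. Bounds of this kind are known [14, 17, 22, 24]. For completeness we give a proof that covers both fields, by the odd degree argument of [14, 24].

**Theorem 5.1.** *Let $K=2^k+r$ with $2^k>r$. Suppose that $N$ real linear functionals on the Hermitian matrices over $\mathbb F$ separate the positive semidefinite matrices of rank at most $r$. Then $N\ge d$, where $d=4r(K-r)$ for $\mathbb F=\mathbb C$ and $d=r(2K-2r+1)$ for $\mathbb F=\mathbb R$.*

*Proof.* The complexification of the space of Hermitian matrices consists of all complex matrices if $\mathbb F=\mathbb C$, and of the symmetric ones if $\mathbb F=\mathbb R$. In it, the matrices of rank at most $2r$ form a projective variety $Z$ of dimension $d-1$. It is smooth outside the locus of smaller rank, which has codimension at least two in $Z$.

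Put $n=K-2r=2^k-r$. For $\mathbb F=\mathbb C$, the classical degree formula and MacMahon's formula identify $\deg Z$ with the number of plane partitions in an $n\times n\times2r$ box, which is

$$
\prod_{j=0}^{2r-1}\frac{(2n+j)!\,j!}{((n+j)!)^2}.
\tag{17}
$$

For $\mathbb F=\mathbb R$, the degree is $\prod_{1\le j\le l\le n}\frac{2r+j+l-1}{j+l-1}$ [16]. This counts the symmetric plane partitions in the same box [2]. They are the fixed points of an involution, so the two degrees have the same parity.

Let $\beta(j)$ be the sum of the binary digits of $j$. The exponent of 2 in (17) is

$$
\sum_{j=0}^{2r-1}\big(2\beta(n+j)-\beta(2n+j)-\beta(j)\big).
$$

Pairing $2^k-1-l$ with $2^k+l$, for $0\le l<r$, gives $\sum_j\beta(n+j)=r(k+1)$. Also $\beta(2n+j)+\beta(2r-1-j)=k+1$. The exponent is therefore zero, and $\deg Z$ is odd.

Take $d-1$ generic real functionals. The first $d-2$ cut $Z$ in a smooth curve on which the rank is exactly $2r$. The last one vanishes transversally at an odd number of points of this curve, and hence at an odd number of its real points. Some circle of the real locus thus crosses a hyperplane an odd number of times. It lifts to a path of Hermitian matrices of rank $2r$ from some $H$ to $-H$. The signature is constant along the path, so it is $(r,r)$. The common kernel of the $d-1$ functionals therefore contains a matrix of signature $(r,r)$.

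By normalizing and passing to a limit, any $d-1$ functionals annihilate some $H\ne0$ with at most $r$ positive and at most $r$ negative eigenvalues. They do not separate $H_+$ from $H_-$. □

For real vectors and $r=1$, the constant $c$ must also degenerate as $\varepsilon\to0$. This is a quantitative form of the complement property [3, 4].

**Proposition 5.2.** *Let $K\ge2$ and $l\ge1$. If $N=2K-2+l$ vectors in $\mathbb R^K$ are $(1,c)$-stable, then $c\le\sqrt{l/K}$.*

*Proof.* Choose a unit vector $\boldsymbol x$ orthogonal to $K-1$ of the $\boldsymbol a_j$. Among the other $K-1+l$ values of $(\boldsymbol a_j^T\boldsymbol x)^2$, the $l$ smallest sum to at most $l/K$. Choose a unit vector $\boldsymbol y$ orthogonal to the remaining $K-1$ vectors. The matrix $H=\boldsymbol x\boldsymbol y^T+\boldsymbol y\boldsymbol x^T$ has at most one negative eigenvalue, and $\|H\|_*=2$. By the Cauchy–Schwarz inequality, $\|\mathcal L(H)\|_{\ell_1}\le2\sqrt{l/K}$. □

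## 6. Conclusion

We have considered intensity-only imaging with measurement vectors that can be designed. For every fixed rank, and at every measurement rate above the one needed for uniqueness, the lifted convex programs can be made exact for all signals in large dimension. Their noise amplification is then bounded independently of the number of unknowns. To leading order, convexity and robustness require no more measurements than uniqueness.

The construction has random ingredients, and the proof gives no numerical value for $c(r,\varepsilon)$. It does not cover the fixed measurement vectors of an array that records a single illumination without a mixing network. Natural further questions are to find the best dependence of $c$ on $\varepsilon$, and to obtain bounds that are also uniform in the rank.
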